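# Limit Sets of Time Averages under the Drift-Plus-Penalty Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—The drift-plus-penalty algorithm picks one vector per slot from a random non-convex set, so that the time average of these vectors minimizes a convex cost. Under a locally-polyhedral assumption, its queues reach a steady state and its cost approaches the optimum quickly. This paper asks whether the time average itself has a limit. It does for finite, piecewise-linear instances with rational data. In general it does not: three decisions in the plane suffice for divergence from almost every initial condition, with bounded queues and no ties. The possible limit sets are then characterized. For every $m$, one fixed instance has an $m$-dimensional cube of optimal solutions, and every nonempty compact connected subset of the cube is the limit set for some initial queue vector. For rational initial vectors, the existence of a limit in this instance is undecidable. With integer data, predicting the limit is PSPACE-hard.

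## I. Introduction

Many network control problems are stated in terms of long-run averages. A scheduler makes a discrete decision in each slot, and the averages of its decisions are the throughputs or powers of the users. The drift-plus-penalty algorithm [2] optimizes such averages without knowing the statistics of the network.

The following model is from Supittayapornpong and Neely [1]. States $\omega(0),\omega(1),\dots$ are i.i.d. on a countable set $\Omega$ with probabilities $\pi_\omega$. After seeing $\omega(t)$, a controller selects $x(t)\in\mathcal X_{\omega(t)}$, where the sets $\mathcal X_\omega\subset\mathbb R^I$ are compact and uniformly bounded. Write

$$\bar x(T)\triangleq\frac1T\sum_{t=0}^{T-1}x(t).$$

For convex functions $f,g_1,\dots,g_J$, the problem is

$$
\begin{aligned}
\text{Minimize}\quad&\limsup_{T\to\infty} f(\mathbb E[\bar x(T)])\\
\text{Subject to}\quad&\limsup_{T\to\infty} g_j(\mathbb E[\bar x(T)])\le0,\qquad j\in\{1,\dots,J\}.
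\end{aligned}\tag{1}
$$

Building on [3], the work [1] divides a run of the algorithm into a *transient phase* and a *steady state*. When the dual function is locally polyhedral, $O(1/\epsilon)$ slots of averaging in the steady state give an $O(\epsilon)$-approximate solution. This guarantee concerns cost and constraint violation, as do the deterministic and sample-path bounds in [4], [5]. Primal recovery theorems for dual subgradient methods similarly control the cost, the violation, or the distance to the optimal set [6], [7].

When there are several optimal solutions, these results do not say that an individual throughput has a long-run value. The auxiliary formulation in [1] is written with such limits for simplicity. This paper asks whether the algorithm produces them: *does $\bar x(T)$ converge in the steady state, and if not, what can its set of limit points be?* All of the following answers hold under the assumptions of the locally-polyhedral case of [1].

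- Finite piecewise-linear instances with rational data have a limit (Theorem 1).
- In a planar family with one real parameter $\alpha$, for almost every initial condition, the limit exists if and only if $\alpha$ is rational (Theorem 2).
- A limit set must be compact and connected. In one fixed instance, every nonempty set of optimal solutions with these two properties occurs (Theorem 3).
- Both the existence and the value of the limit are undecidable. Predicting the limit is PSPACE-hard even for integer data (Theorem 4).

The closest divergence results concern other algorithms. Bolte, Combettes, and Pauwels [8] construct smooth convex functions on which the Frank–Wolfe iterates diverge. Moon [9] gives zero-sum games in which fictitious play does not converge to a point. For herding, Chen and Welling [10] mention a conjecture under which initialization affects only the burn-in and not the sampling distribution. Section V shows that herding may have no sampling distribution at all, and that Frank–Wolfe can diverge on a least-squares objective from almost every starting point.

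Gamarnik [11] and Gamarnik and Katz [12] prove undecidability for constrained random walks and priority networks by storing counters in queue lengths that can grow without bound. That storage is unavailable here, because the queues below are bounded. The PSPACE-hardness result is in the spirit of the one for online gradient descent in [13]. Divergence through ever longer alternating phases is familiar from heteroclinic cycles [14]. The idea of tracing a connected set by such phases appears in [15], and it is combined with computation for cellular automata in [16].

Section II recalls the algorithm and treats rational data. Section III analyzes the planar family. Section IV constructs the universal instance and derives the hardness results. Section V covers staggered averages, herding, and Frank–Wolfe.

## II. Algorithm and Limit Sets

### A. Drift-plus-penalty algorithm

Let $\bar{\mathcal X}\triangleq\sum_\omega\pi_\omega\operatorname{conv}(\mathcal X_\omega)$ and $g\triangleq(g_1,\dots,g_J)$. The *optimal set* $\mathcal X^*$ consists of the minimizers of $f$ over $\{x\in\bar{\mathcal X}:g(x)\le0\}$. Fix a compact convex set $\mathcal Y\supseteq\bar{\mathcal X}$, a parameter $V>0$, and initial queues $W^0\ge0$ and $Z^0$. In slot $t$, Algorithm 1 of [1] performs

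$$
\begin{aligned}
x(t)&\in\operatorname*{argmin}_{x\in\mathcal X_{\omega(t)}}Z(t)^\top x,\\
y(t)&\in\operatorname*{argmin}_{y\in\mathcal Y}\big[Vf(y)+W(t)^\top g(y)-Z(t)^\top y\big],\\
W(t+1)&=[W(t)+g(y(t))]_+,\\
Z(t+1)&=Z(t)+x(t)-y(t).
\end{aligned}\tag{2}
$$

A *tie* occurs when either minimizer is not unique. Let $Q(t)\triangleq(W(t),Z(t))$. For $\lambda=(w,z)$ with $w\ge0$, the dual function is

$$d(\lambda)\triangleq\min_{y\in\mathcal Y}\big[f(y)+w^\top g(y)-z^\top y\big]+\min_{x\in\bar{\mathcal X}}z^\top x .$$

**Assumption 1.** The functions $f$ and $g_j$ are convex and Lipschitz on $\mathcal Y$, and some interior point of $\bar{\mathcal X}$ satisfies all constraints strictly.

**Assumption 2.** There are $\lambda^*$ and $L_{\rm P}>0$ such that $d(\lambda^*)\ge d(\lambda)+L_{\rm P}\|\lambda-\lambda^*\|$ for all $\lambda$. In particular, the Lagrange multiplier is unique.

An instance satisfying both assumptions is called *admissible*. For such an instance, [1, Lemma 5] gives a constant $B_{\rm P}$ for which

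$$\mathbb E\big[\|Q(t+1)-V\lambda^*\|\,\big|\,Q(t)\big]\le\|Q(t)-V\lambda^*\|-L_{\rm P}/2\tag{3}$$

whenever $\|Q(t)-V\lambda^*\|\ge B_{\rm P}$.

The constructions below use a single slack constraint $g\equiv-1$. The queue $W(t)$ then affects no decision, so only $Z^0$ needs to be specified. "Almost every" refers to Lebesgue measure.

### B. Limit sets

Let $\mathcal L$ be the set of limit points of $\bar x(T)$ along a sample path. Starting the average at any fixed later slot leaves $\mathcal L$ unchanged. A *continuum* is a nonempty compact connected set.

**Lemma 1.** The set $\mathcal L$ is a continuum.

*Proof:* The sequence is bounded, so $\mathcal L$ is nonempty and compact. Its steps are $O(1/T)$. If $\mathcal L$ split into two compact parts at positive distance, the sequence would cross the gap infinitely often and have a limit point in the gap. ∎

### C. Rational data

Call an instance *rational* if $\Omega$ is finite, each $\mathcal X_\omega$ is a finite set of rational vectors, $\mathcal Y$ is a rational polytope, and $f$ and the $g_j$ are maxima of finitely many rational affine functions. Subdivide $\mathcal Y$ into rational polytopes on which all these functions are affine. Then $y(t)$ can be chosen among the vertices of the subdivision. The next result follows from standard Markov chain theory.

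**Theorem 1.** Consider an admissible rational instance. Suppose $y(t)$ is always such a vertex, and ties are resolved by a fixed function of $(Q(t),\omega(t))$. Then $\bar x(T)$ converges with probability 1, for every $V$ and every initial condition.

*Proof:* Let $D$ be a common denominator of all possible values of $x(t)$, $y(t)$, and $g(y(t))$. Each queue stays in the union of $D^{-1}\mathbb Z$ and one translate of it. Hence $Q(t)$ is a Markov chain with finitely many states in each ball.

Let $F$ be the set of states within distance $B_{\rm P}$ of $V\lambda^*$. By (3) and bounded increments, the chain reaches $F$, and its expected return times to $F$ are bounded. The chain observed on $F$ is finite, so it eventually enters a recurrent class. Each state in that class has finite mean return time in the original chain. Excursions from such a state are i.i.d., and the strong law of large numbers gives the limit. ∎

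## III. Divergence in Two Dimensions

Fix $p\in(0,1]$ and $1<\alpha\le2/(2-p)$. Let $\Omega=\{1,2\}$ with $\pi_1=p$, and define

$$
\begin{gathered}
\mathcal X_\omega=\big\{(\alpha\omega,\pm(\alpha\omega-1)),\ (-\omega,\pm(\omega-1))\big\},\\
f(x)=|x_1|,\qquad\mathcal Y=[-4,4]\times[-1,1].
\end{gathered}\tag{4}
$$

The bound on $\alpha$ gives $\alpha\le2$ and $\bar{\mathcal X}\subseteq\mathcal Y$. When $p=1$, the only decisions are $(-1,0)$ and $(\alpha,\pm(\alpha-1))$.

Write $z=u_1(1,1)+u_2(1,-1)$, and call $u_1$ and $u_2$ the *components* of $z$. Define

$$\psi(u)\triangleq\max[u,-\alpha u],\qquad\kappa\triangleq\frac{\alpha-1}{\alpha+1}.$$

The convex hull of $\mathcal X_\omega-(\{0\}\times[-1,1])$ has vertices $\alpha\omega(1,\pm1)$ and $-\omega(1,\pm1)$. Therefore

$$\min_{x\in\mathcal X_\omega,\ |y_2|\le1}z^\top\big(x-(0,y_2)\big)=-2\omega\max_i\psi(u_i)\le-\|z\|.\tag{5}$$

It follows that $d(w,z)\le-w-\|z\|$, while $d(0)=0$. So Assumption 2 holds with $\lambda^*=0$ and $L_{\rm P}=1$. Assumption 1 holds because $\mathcal X_1$ spans a triangle.

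### A. Transient phase

After a transient, the components of $Z(t)$ obey the following rule.

> **Rule R.** Only the component with the larger value of $\psi$ moves. It decreases by $\omega(t)$ if it is positive, and it increases by $\alpha\omega(t)$ if it is negative.

Let $\mathcal G$ be the countable group generated by $\mathcal X_1$, $\mathcal X_2$, and $\mathbb Z^2$.

**Lemma 2.** Let $V\ge50$. For almost every $Z^0$, no tie occurs and $Z(t)\in Z^0+\mathcal G$ for all $t$. Moreover, there is a bounded stopping time $t_0$ from which on $y_1(t)=0$, $\|Z(t)\|_\infty<49$, and Rule R holds.

*Proof:* Ties occur only on finitely many lines in the $Z$-plane. Off these lines, $y_2=\operatorname{sign}Z_2$. Also $y_1=0$ if $|Z_1|<V$, and $y_1=4\operatorname{sign}Z_1$ otherwise. Thus $Z(t)\in Z^0+\mathcal G$ up to the first tie. Excluding countably many lines of initial vectors excludes all ties.

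Since $Z_1y_1\ge0$ and $\|x-y\|^2\le8^2+4^2$, inequality (5) gives

$$\|Z(t+1)\|^2\le\|Z(t)\|^2-2\|Z(t)\|+80.$$

Hence the first time $t_0$ with $\|Z(t_0)\|<41$ is bounded.

While $|Z_1|<V$, the increment of $Z$ is the vertex attaining the minimum in (5), which is Rule R. The rule preserves $|u_i|\le\max[|u_i(t_0)|,4]$. Because $\|Z\|_\infty=|u_1|+|u_2|$, induction gives $\|Z(t)\|_\infty<49<V$ for all $t\ge t_0$. ∎

### B. Steady state

Under Rule R, a component that lands unusually close to zero is frozen until the other one lands closer. The next lemma shows that this wait can be much longer than the entire past.

Let $\langle a\rangle$ be the distance from $a$ to the nearest integer. The proof uses a theorem of Kim [17]: for every irrational $\alpha$ and almost every real $u$,

$$\liminf_{k\to\infty}k\langle u+k\alpha\rangle=0.\tag{6}$$

**Lemma 3.** Let $\alpha$ be irrational. Under Rule R, let $\phi(T)$ be the fraction of the first $T$ slots in which component 1 moves. For almost every initial pair $(u_1,u_2)$, with probability 1,

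$$\liminf_{T\to\infty}\phi(T)=0,\qquad\limsup_{T\to\infty}\phi(T)=1.$$

*Proof:* By Fubini's theorem, it suffices to take $u_1$ and $u_2$ independent and uniform on arbitrary unit intervals. With probability 1, no component is ever zero and the two values of $\psi$ are never equal.

The choice of the moving component does not depend on the current state $\omega(t)$. Each component can therefore be given its own i.i.d. sequence of states, used only when it moves. Let $U^{(i)}_n$ be component $i$ after $n$ of its own moves. The sequences $U^{(1)}$ and $U^{(2)}$ are independent.

The first step is to show that, with probability 1,

$$\liminf_{n\to\infty}n|U_n^{(1)}|=0.\tag{7}$$

Write $U^{(1)}_n=u_1+k_n\alpha-l_n$, where $k_n$ and $l_n$ are the sums of the states used in upward and downward moves. Call $k_n+l_n$ the *level*. Each move raises the level by 1 or 2. The sequence eventually stays in $(-2,2\alpha)$. From there, two moves with state 1 bring it into $(-1,\alpha)$, and further moves with state 1 keep it there.

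By (6), there are integer pairs $(k,l)$ with $k\to\infty$ and $k|u_1+k\alpha-l|\to0$. Keep a subsequence whose levels $\nu=k+l$ are at least 10 apart, and consider one pair with $k$ large.

When the level first becomes at least $\nu-3$, it equals $\nu-3$ or $\nu-2$. With probability $p^3$, the next three states are all 1. In that case the sequence reaches level $\nu$ at a point of $(-1,\alpha)$. The point $u_1+k\alpha-l$ also lies in this interval. Points with the same level differ by an integer multiple of $1+\alpha$, so the two points coincide. This happens at a move $n$ with $\nu/2\le n\le\nu\le4k$.

These trials use disjoint moves and begin at stopping times, so they are independent. Infinitely many succeed, which proves (7).

Now condition on $U^{(1)}$. Choose increasing $n_j$ such that $\eta_j\triangleq\psi(U^{(1)}_{n_j})$ satisfies $n_j\eta_j\le j^{-3}$, and put $T_j=jn_j$. If $\psi(U^{(2)}_n)\le\eta_j$ for some $n\le T_j$, then $\langle u_2+k\alpha\rangle\le\eta_j$ for some $0\le k\le2T_j$. This has probability at most

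$$2\eta_j(2T_j+1)\le6j^{-2}.$$

By the Borel–Cantelli lemma, it occurs for only finitely many $j$. For every other $j$, component 1 cannot make move $n_j+1$ during the first $T_j$ slots. Hence $\phi(T_j)\le1/j$. Exchanging the components proves the claim about the upper limit. ∎

**Theorem 2.** Consider instance (4) with $V\ge50$. For almost every $Z^0$, the queues are bounded, no tie occurs, and $f(\bar x(T))=O(1/T)$. With probability 1:

i) if $\alpha$ is rational, then $\bar x(T)$ converges;

ii) if $\alpha$ is irrational, then $\mathcal L=\{0\}\times[-\kappa,\kappa]$.

*Proof:* By Lemma 2, $\bar x(T)-\bar y(T)=(Z(T)-Z^0)/T=O(1/T)$ and $\bar y_1(T)=O(1/T)$. This bounds the cost. Part i) follows from Theorem 1.

For part ii), the translates by $\mathcal G$ of the exceptional set of Lemma 3 form a null set. So, for almost every $Z^0$, the lemma applies from time $t_0$.

For $t\ge t_0$, let $\chi(t)=1$ if component 1 moves and $\chi(t)=-1$ otherwise. Let $s(t)$ be the sign of the moving component. Its increment is $\frac{\alpha+1}2\omega(t)(\kappa-s(t))$. The increment of $Z_2=u_1-u_2$ has sign $-y_2(t)$, so $y_2(t)=\chi(t)s(t)$. Thus

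$$Z_2(t+1)-Z_2(t)=\tfrac{\alpha+1}2\,\omega(t)\,\big[\kappa\chi(t)-y_2(t)\big].$$

The left side has bounded partial sums, and the bracket is a bounded function of $Z(t)$. By the strong law for bounded martingale differences, $\omega(t)$ can be replaced by its mean when averaging. Hence the bracket has time average zero, and

$$\bar x_2(T)=\kappa\,(2\phi(T)-1)+o(1).\tag{8}$$

Lemmas 1 and 3 complete the proof. ∎

When $p=1$, the segment in part ii) is the whole optimal set. The run is then deterministic, so $\mathbb E[\bar x(T)]$ diverges as well. This contradicts none of the bounds in [1]. It shows that the limits in the auxiliary formulation of [1] need not exist for the algorithm's own output.

## IV. A Universal Instance

This section shows that Lemma 1 is the only general restriction on the shape of a limit set. First, the algorithm is made to execute an arbitrary program with bounded real registers. Then one such program is used to steer the average.

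### A. Embedding a register program

A *register program* has a finite set $\mathcal S$ of lines, a first line $s_0$, and a register vector $r\in\mathbb R^n$. Line $s$ specifies:

- a nonzero vector $c_s\in\mathbb Z^n$ and vectors $\xi_s,\tau_s^+,\tau_s^-\in\mathbb R^n$;
- two successor lines $s^+$ and $s^-$;
- an output $o_s\in\{-1,1\}^m$.

A step at line $s$ emits $o_s$, computes $\sigma=\operatorname{sign}c_s^\top(r-\xi_s)$, adds $\tau_s^\sigma$ to $r$, and jumps to $s^\sigma$. A run is *proper* if $r$ stays in $[-1,1]^n$ and no tested quantity is zero. Let $\bar o(k)$ be the average of the first $k$ outputs.

Choose an integer $A\ge3+|c_s^\top(r-\xi_s)|$ for all $s$ and all $r\in[-1,1]^n$. Build a directed graph on the $N=5|\mathcal S|$ nodes $\mathcal S\times\{0,1,2,+,-\}$. Line $s$ contributes the following edges, for both signs $\sigma$.

| Edge | Increment | Purpose |
|---|---|---|
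| $(s,0)\to(s,1)$ | $-\xi_s$ | move the threshold to zero |
| $(s,1)\to(s,2)$ | $-\sigma Ac_s$ | amplify the sign |
| $(s,2)\to(s,\sigma)$ | $+\sigma Ac_s$ | read the sign and undo the amplification |
| $(s,\sigma)\to(s^\sigma,0)$ | $\xi_s+\tau_s^\sigma$ | update the registers |

Let $R\ge2$ be an integer bounding the norms of all increments, and of $r$, $r-\xi_s$, and $r-\xi_s\pm Ac_s$ for $r\in[-1,1]^n$. Put $M\triangleq R^2+2m+2$ and $I\triangleq n+N+m$. An edge $v\to v'$ of line $s$ with increment $a$ defines the decision

$$\big(a,\ M(e_{v'}-e_v),\ o_s\big)\in\mathbb R^n\times\mathbb R^N\times\mathbb R^m,$$

where $e_v$ is a unit vector.

Let $\Omega=\{0,1\}$ with $\pi_1=p\in(0,1]$. Set $\mathcal X_0=\{0\}$. Let $\mathcal X_1$ consist of the edge decisions and the $2I$ signed unit vectors. Finally, set

$$f(x)=\sum_{i=1}^{n+N}|x_i|,\qquad\mathcal Y=[-M,M]^{n+N}\times[-1,1]^m .$$

**Lemma 4.** This instance is admissible, and $\mathcal X^*\subseteq\{0\}\times[-p,p]^m$. Suppose that the run from $r$ is proper, $V\ge M+1$, and

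$$Z^0=(r,\ Me_{(s_0,0)}+\delta,\ \zeta),\qquad\|\delta\|_\infty<1/M,\quad\zeta\in(0,1)^m.\tag{9}$$

Then no tie occurs, $\|Z(t)\|_\infty<M+1$ for all $t$, and

$$\bar x(T)-\big(0,\ 0,\ p\,\bar o(\lfloor pT/4\rfloor)\big)\to0\tag{10}$$

with probability 1 and in mean.

*Proof:* The unit vectors place $0$ in the interior of $\bar{\mathcal X}$. Taking $y=0$ gives $d(w,z)\le-w-p\|z\|_\infty$, and $d(0)=0$. So the instance is admissible with $L_{\rm P}=p/\sqrt I$. Its optimal cost is zero, which gives the inclusion for $\mathcal X^*$.

The proof maintains the form

$$Z(t)=(\rho,\ Me_v+\delta,\ \zeta'),$$

where $v$ is the current node, $\|\rho\|\le R$, and every $\zeta'_i$ is a non-integer in $(-2,2)$. In such a state, $y(t)=(0,0,\operatorname{sign}\zeta')$ is the unique minimizer. The output coordinates of every decision lie in $\{-1,0,1\}$, so the condition on $\zeta'$ is preserved. A slot with $\omega(t)=0$ changes nothing else.

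Suppose $\omega(t)=1$. An edge $v'\to v''$ with increment $a$ and output $o$ has score

$$Z(t)^\top x=M^2\big(\mathbb I[v''=v]-\mathbb I[v'=v]\big)+\rho^\top a+M(\delta_{v''}-\delta_{v'})+\zeta'^\top o .$$

The last three terms total at most $R^2+2+2m=M$ in absolute value. The graph has no loops, so edges leaving $v$ score at most $-M^2+M$. Other edges score at least $-M$, and unit vectors score at least $-M-1$. Since $M\ge8$, an edge leaving $v$ is selected.

Only nodes $(s,1)$ and $(s,2)$ offer a choice.

At $(s,1)$, we have $\rho=r-\xi_s$, where $r$ is the program's current register vector. Put $h=c_s^\top\rho\ne0$. The two outgoing edges have the same endpoints and output, so their scores differ only in the term $-\sigma Ah$. The edge with $\sigma=\operatorname{sign}h$ wins, regardless of $\delta$ and however small $h$ is.

At $(s,2)$, the quantity $c_s^\top\rho=h-\sigma A\|c_s\|^2$ has sign $-\sigma$ and magnitude at least 3. The term $\rho^\top a$ favors the edge to $(s,\sigma)$ by at least 6. The $\delta$ terms of the two edges differ by less than 2, so that edge wins.

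The four increments add up to $\tau_s^\sigma$. Thus four slots with state 1 execute exactly one program step, and the stated form of $Z(t)$ persists.

The first $n+N$ coordinates of $\bar x(T)$ are $O(1/T)$, because $y$ vanishes there and $Z$ is bounded. Let $N_T$ count the slots before $T$ with state 1. The last $m$ coordinates differ from $p\,\bar o(\lfloor pT/4\rfloor)$ by $O((|N_T-pT|+1)/T)$. This proves (10). ∎

### B. Characterization of limit sets

A real number can encode a sequence of targets. Fix a computable list $q_0,q_1,\dots$ of the rational points of $[-1,1]^m$ in which every such point occurs infinitely often. Fix also an enumeration of Turing machines that print points from this list, at most one per step.

A non-dyadic $\theta\in(0,1)$ has a unique binary expansion

$$\theta=0.\,0^{\ell_1}1\,0^{\ell_2}1\cdots,$$

where $0^\ell$ denotes $\ell$ zeros. Define targets $b_j(\theta)$ as follows.

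- If $\ell_j=2i$, then $b_j=q_i$.
- If $\ell_j=2i+1$, then $b_j$ is the last point printed by machine $i$ in its first $j$ steps, or $(-1,\dots,-1)$ if it has printed nothing.

The limit set of the polygonal path through the targets is

$$\mathcal P(\theta)\triangleq\bigcap_{k\ge2}\operatorname{cl}\bigcup_{j\ge k}[b_{j-1},b_j].$$

Call $r\in(0,1)^n$ *regular* if $r_1$ is non-dyadic and none of the numbers

$$r_i,\qquad r_i-r_j,\qquad4r_i-r_j\qquad(i\ne1,\ j\ne i)$$

belongs to $\mathbb Z[\sqrt2]$. For each non-dyadic $r_1$, almost every choice of the other coordinates is regular.

**Lemma 5.** For every $m$, there is a register program with constants in $\mathbb Z[\sqrt2]$ such that, from every regular $r$, the run is proper and $\bar o(k)$ has limit set $\mathcal P(r_1)$.

*Proof:* See the Appendix. ∎

**Theorem 3.** Let $m\ge1$ and $p\in(0,1]$. There is an admissible instance with finite decision sets, with coordinates in $\mathbb Z[\sqrt2]$, whose optimal set is $\mathcal X^*=\{0\}\times[-p,p]^m$. There are also a constant $V_0$, an open box $\mathcal U$, and a full-measure subset $\mathcal U'\subseteq\mathcal U$ such that the following hold for every $V\ge V_0$.

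i) For $Z^0\in\mathcal U'$, the queues are bounded, no tie occurs, and $f(\bar x(T))=O(1/T)$. With probability 1, $\mathcal L$ equals a nonrandom continuum $\mathcal L(Z^0)\subseteq\mathcal X^*$, which is also the limit set of $\mathbb E[\bar x(T)]$.

ii) For every continuum $\mathcal K\subseteq\mathcal X^*$, the vectors $Z^0\in\mathcal U'$ with $\mathcal L(Z^0)=\mathcal K$ are dense in $\mathcal U$.

iii) For almost every $Z^0\in\mathcal U$, we have $\mathcal L(Z^0)=\mathcal X^*$.

*Proof:* Apply Lemma 4 to the program of Lemma 5, with $V_0=M+1$. Let $\mathcal U$ consist of the vectors (9) with $r\in(0,1)^n$, and let $\mathcal U'$ consist of those with regular $r$. Then

$$\mathcal L(Z^0)=\{0\}\times p\,\mathcal P(r_1).\tag{11}$$

These points have zero cost. They lie in $\bar{\mathcal X}$ because they are limit points of $\mathbb E[\bar x(T)]$. This proves i).

For uniformly distributed $r_1$, the $\ell_j$ are i.i.d. geometric variables. Almost surely every $q_i$ is a target infinitely often, so $\mathcal P(r_1)=[-1,1]^m$. This identifies $\mathcal X^*$ and proves iii).

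For ii), write $\mathcal K=\{0\}\times pK$ and fix a base point in $K$. For each $k$, compactness and connectedness give a finite sequence in $K$ that starts and ends at the base point, has steps shorter than $1/k$, and passes within $1/k$ of every point of $K$. Replace its points by rational points of the cube within distance $1/k$, and concatenate these sequences over $k$. The resulting polygonal path has limit set $K$.

Encode the path with positive even $\ell_j$, which gives a non-dyadic number. Placing any finite binary word and a digit 1 before this code adds only finitely many targets. Hence the numbers $\theta$ with $\mathcal P(\theta)=K$ are dense in $(0,1)$. Each has a dense set of regular completions, and $\delta$ and $\zeta$ are arbitrary. ∎

Theorem 3 implies that the steady state does not forget its initial condition. Within $\mathcal U$, an arbitrarily small change in $Z^0$ can produce convergence to any chosen optimal point, or a limit set of any chosen connected shape. Increasing $V$ has no effect.

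### C. Predicting the limit

**Theorem 4.** Fix the instance of Theorem 3 with $m=1$, rational $p$, and $V=V_0$. Consider rational vectors $Z^0\in\mathcal U'$.

i) Whether $\mathbb E[\bar x(T)]$ converges is undecidable.

ii) Given that the limit exists and is $(0,p)$ or $(0,-p)$, it is undecidable which case holds.

iii) For some such $Z^0$, the limit exists and is not computable.

Now let the instance be part of the input.

iv) For deterministic admissible instances with polynomially bounded integer data, it is PSPACE-hard to decide whether $\bar x_I(T)$ tends to $1$ or to $-1$.

*Proof:* The number $r_1=1/(2^{2i+2}-1)$ has $\ell_j=2i+1$ for all $j$, so its targets follow the output of machine $i$. Take the other registers to be reciprocals of distinct odd primes not dividing $2^{2i+2}-1$. The rational elements of $\mathbb Z[\sqrt2]$ are integers, so $r$ is regular. With $\delta=0$ and $\zeta=1/2$, this gives a rational $Z^0\in\mathcal U'$ computable from $i$.

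Apply (11) to three kinds of machine. For i), simulate a given Turing machine and, if it halts, print $1,-1,1,-1,\dots$ forever. For ii), print $1$ once if it halts. For iii), simulate all machines and print the increasing partial sums of $\sum_{k\text{ halts}}2^{-k-1}$, which is Specker's example of a noncomputable limit.

For iv), acceptance by a deterministic machine confined to $n$ binary tape cells is PSPACE-complete. Store each cell in a register with value $\pm1$, and use one line for each pair of machine state and head position. A line tests the sign of the scanned register and writes by adding $0$ or $\pm2$. Halting lines loop. Accepting lines emit $1$, and all other lines emit $-1$.

The run is proper, and $A$, $R$, $M$, and $I$ can be taken polynomial in the input size. Lemma 4 with $p=1$, $\delta=0$, $\zeta=1/2$, and $V=M+1$ completes the reduction. ∎

The last construction also limits the practical value of Theorem 1. A machine that counts to $2^n$ before accepting gives $x_I(t)=-1$ for at least $2^n$ slots, although the limit is $1$. The queue sizes, $V$, and $1/L_{\rm P}$ are all polynomial in $n$.

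## V. Other Averaging Schemes

### A. Staggered time averages

To remove the transient, [1] restarts the average at times $2^k$. This does not restore convergence in Theorem 2 ii). By (8), the average of $x_2$ over a complete frame equals $\kappa$ times the frame average of $\chi$, up to $o(1)$. The last complete frame before time $T$ has length at least $T/4$. Along times with $\phi(T)\to0$, its average of $\chi$ therefore tends to $-1$. Along times with $\phi(T)\to1$, it tends to $1$. Both $(0,-\kappa)$ and $(0,\kappa)$ are limit points of the frame averages.

### B. Herding and Frank–Wolfe

Let $\alpha\in(1,2)$ be irrational, and let $H$ be the $2\times4$ matrix with columns $\alpha e_1,-e_1,\alpha e_2,-e_2$. For $p=1$, Rule R adds to $u=(u_1,u_2)$ the column having the least inner product with $u$. This is herding [10] with four states and two features. By Lemma 3, its state frequencies diverge for almost every initialization.

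The correspondence between herding and Frank–Wolfe [18] transfers this result. Minimize $\frac12\|H\mu\|^2$ over the probability simplex in $\mathbb R^4$ by

$$\mu_{t+1}=\mu_t+\frac{v_t-\mu_t}{t+1},\qquad t\ge1,$$

where the vertex $v_t$ minimizes the linearized objective. Then $u(t)=tH\mu_t$ obeys Rule R. The map $H$ sends the affine hull of the simplex onto $\mathbb R^2$, so Lemma 3 applies for almost every $\mu_1$. The sum of the first two coordinates of $\mu_t$ has lower limit 0 and upper limit 1.

## VI. Conclusion

A unique multiplier, a locally-polyhedral dual function, and bounded queues do not give the drift-plus-penalty algorithm a limiting time average. Its limit set can be any continuum in a cube of optimal solutions, and the existence and value of a limit are undecidable. Rational data restore the limit but leave it PSPACE-hard to predict.

The divergent instances rely on exact linear relations in their data. Whether divergence can persist on an open set of instances, or under noise that disturbs every queue direction, is left open.

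## Appendix

This appendix proves Lemma 5. Unbounded counters must be stored in bounded registers with unknown initial values, and no equality test is available. Each counter is stored as a number of rotations away from a short arc, and the arc shrinks as the computation proceeds.

### A. Rotations

Let $\gamma=\sqrt2-1$, and let $\{\cdot\}$ denote the fractional part. To *rotate* a register $u\in(0,1)$ forward or backward is to replace it by $\{u\pm\gamma\}$. This takes one program line. Two standard facts are used.

**(R1)** For $k\ge1$, we have $\langle k\gamma\rangle>1/(4k)$.

Indeed, if $l$ is the integer nearest to $k\sqrt2$, then
$$|k\sqrt2-l|=\frac{|2k^2-l^2|}{k\sqrt2+l}\ge\frac1{2\sqrt2k+1/2}.$$

**(R2)** For $\eta\in(0,1)$, forward rotation from any point lands in $(0,\eta)$ within $9/\eta$ rotations.

Indeed, successive continued-fraction denominators of $\gamma$ have ratio below 3, so one of them, $q$, lies in $(3/\eta,9/\eta]$. The first $q$ iterates lie within $1/q$ of the $q$ respective points of an equally spaced grid. They therefore meet every arc longer than $3/q$.

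Say that $u$ *holds $k$ at width $\eta$* if $u=\{a+k\gamma\}$ for some $a\in(0,\eta)$. If $1\le k\le1/(4\eta)$, then (R1) gives $\{k\gamma\}\in(\eta,1-\eta)$. Hence, for $0\le k\le1/(4\eta)$,

$$u<\eta\iff k=0,\qquad\qquad0<u-\{k\gamma\}<\eta.\tag{12}$$

The width is itself kept in a register. Two routines are used.

- To *clear* $u$ at width $\eta$, rotate it forward until it has landed in $(0,\eta)$ twice. It then holds 0. By (R1) and (R2), this takes between $1/(4\eta)$ and $18/\eta$ rotations.
- To *move* $u$ into a cleared register $u'$, repeat the following while $u$ exceeds its width: rotate $u$ backward and $u'$ forward. By (12), this transfers any value in the stated range.

### B. Simulating a counter machine

Consider a machine with finitely many counters, at least $m$, all initially zero. It has increments, decrements, zero tests, and two further instructions, *query* and *post*, defined below.

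The register program has the following registers: $r_1=\theta$, which never changes; two counter banks, each with a width register and one register per counter; two target banks of $m$ registers each; and a clock. The line number records which banks are active.

Initially, the active counters are cleared at the value $\eta_0$ of the active width register. Round $h\ge1$ simulates the $h$-th executed instruction in three steps.

1. Rotate the spare width register until its value $\eta_h$ satisfies $4\eta_h<\eta_{h-1}$.
2. Clear each spare counter register at width $\eta_h$, and move the corresponding active counter into it. Then exchange the counter banks.
3. Perform the instruction. Increments and decrements are rotations, and a zero test is the comparison in (12).

We have $\eta_h<4^{-h}$. During round $h$, every counter is at most $h\le4^{h-1}<1/(4\eta_h)$. So (12) applies whenever it is used, and the simulation is exact.

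A *query* compares a counter register with $\theta$. If the counter holds $k$, then by (12) the answer certifies one of

$$\{k\gamma\}<\theta\qquad\text{or}\qquad\theta<\{k\gamma\}+4^{-k}.$$

Every tail of the sequence $\{k\gamma\}$ is dense in $(0,1)$. Querying $k=1,2,\dots$ therefore gives lower and upper bounds that approach $\theta$. Since $\theta$ is non-dyadic, each binary digit is determined after finitely many queries.

A *post* clears the spare target registers at width $\eta_h$, moves the first $m$ counters into them, and exchanges the target banks. If those counters held $k_1,\dots,k_m$, they are now zero, and active target register $i$ is within $4^{-h}$ of $\{k_i\gamma\}$. It stays unchanged until the next post.

Call the program steps described so far *main steps*. For a constant $C_0$, round $h$ takes between $1/(4\eta_h)$ and $C_0/\eta_h$ main steps, and initialization takes at most $C_0/\eta_0$. Since the widths shrink geometrically, at most $2C_0/\eta_h$ main steps have been taken by the end of round $h$.

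Counter machines can carry out any computation [19]. Choose one that performs the following stage for $j=1,2,\dots$:

1. Determine $\ell_j$ by queries, and compute $b_j$.
2. Find integers $k_i\ge j$ with $|\{k_i\gamma\}-(1+b_{j,i})/2|<1/j$ for $i\le m$.
3. Load these integers into the first $m$ counters, and post.

Let post $j$ occur in round $h_j$ and finish at main step $T_j$. Loading requires at least $j+1$ increments between posts $j$ and $j+1$, so $h_{j+1}\ge h_j+j+1$. Therefore

$$\frac{T_{j+1}}{T_j}\ge\frac{\eta_{h_j}}{8C_0\,\eta_{h_{j+1}}}\ge\frac{4^{j+1}}{8C_0}\to\infty.\tag{13}$$

### C. Producing the output

After every main step, insert $m+1$ further steps. The first rotates the clock forward. Each of the others sets one stored sign $o_i$ to $1$ if the clock is below active target register $i$, and to $-1$ otherwise. The stored signs are part of the line number, and every line emits them. A main step together with its inserted steps is a *cycle*. Each comparison result is emitted for exactly $m+2$ consecutive steps.

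Registers change only by elements of $\mathbb Z[\sqrt2]$. Every test compares a rotated register with an element of $\mathbb Z[\sqrt2]$, or tests the sign of $r_i-r_j$ or $4r_i-r_j$ with $i\ne1$ and $j\ne i$. For a regular initial vector, no tested quantity is zero and all registers stay in $(0,1)$. So the run is proper.

An irrational rotation is equidistributed uniformly over starting points and intervals. Thus, over $k$ consecutive cycles in which target register $i$ has value $\mu$, the comparison results sum to $k(2\mu-1)+o(k)$, uniformly in $\mu$ and in the starting cycle. Between posts $j$ and $j+1$, we have $2\mu-1=b_{j,i}+O(1/j)$. By (13), the first $T_{j-1}$ cycles are negligible compared with $T_j$.

Consequently, uniformly for $T_j\le T\le T_{j+1}$ as $j\to\infty$,

$$\bar o\big((m+2)T\big)=\frac{T_j}T\,b_{j-1}+\Big(1-\frac{T_j}T\Big)b_j+o(1).$$

Over this range, $T_j/T$ falls from 1 to $o(1)$ in steps of size $o(1)$. The averages therefore come within Hausdorff distance $o(1)$ of the segment $[b_{j-1},b_j]$. An incomplete cycle changes an average by $O(1/T)$. The limit set of $\bar o(k)$ is thus $\mathcal P(\theta)$. ∎
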